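# Do Numbers Matter More as Time Goes By? Horizon-Free Sensitivity Bounds for Time-Invariant Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Darwiche showed that changing one parameter of a belief network moves the log-odds of a query by no more than it moves the log-odds of the parameter. A temporal model reuses each parameter at every step, so this guarantee weakens linearly with the horizon. We prove that the horizon can be removed, with no assumption on mixing, aperiodicity or the size of the probabilities. Consider a model with $w$ states whose parameters are time-invariant both before and after the change. If all one-step distributions change by at most $\epsilon\le w^{-3}$ in log-odds, then the posterior of any event at one time step changes by $O(\epsilon w^3(1+s))$. Here the evidence may be any collection of findings on individual steps, and $s$ is its negative log-probability. For the distribution of the state without evidence, we determine the worst-case amplification of errors up to a factor of $\log w$. It is $w^2$ in discrete time and $w^{3/2}$ in continuous time, against the classical $w$ for stationary distributions.

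## 1 Introduction

The parameters of a belief network are rarely known exactly, so its users need to know which errors they can afford. Chan and Darwiche [3] gave an answer that holds in every network: if one parameter of a binary variable changes by $\epsilon$ in log-odds, then every query changes by at most $\epsilon$ in log-odds. Markov chains, hidden Markov models and dynamic belief networks put this answer under strain. When such a model is unrolled for $n$ steps, one wrong number becomes $n$ wrong parameters, and the guarantee becomes $n\epsilon$.

**Example 1.1** *A component fails with probability $10^{-6}$ per step, and we ask whether it survives $10^6$ steps. Suppose the failure probability is raised by one percent. Applying the bound of [3] once per step allows the log-odds of the query to move by about $10^4$. In fact the query moves from .368 to .364, and at no horizon does it move by more than .004.*

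One would like to know whether this is an accident of a simple model. A model with more states can have many time scales and nearly periodic behavior, and it can be given an arbitrary pattern of evidence. Could it use these to accumulate a small error without limit?

We show that it cannot. For a time-invariant model with $w$ states, and evidence consisting of findings on individual steps, our results are as follows.

- Theorem 3.1 bounds the derivative of the log-probability of evidence in terms of $w$ and that probability only.

- Theorem 3.2 bounds the effect of arbitrary time-invariant changes on the probability and the odds of a query, again with no dependence on the horizon.

- Theorems 3.3 and 4.1 concern the distribution of the state without evidence. If the transitions out of $r$ states change by $\epsilon$, the worst-case amplification of $\epsilon$ is of order $rw$ in discrete time and $r\sqrt w$ in continuous time, up to a factor of $\log w$.

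The closest earlier result is due to O'Cinneide [9]. Changing the transition probabilities of an irreducible chain by factors within $e^{\pm\epsilon}$ changes its *stationary* probabilities by factors within $e^{\pm2w\epsilon}$; see [11, 14] for refinements. We obtain a guarantee of this kind at every finite time, and we show that the dependence on $w$ must then be worse.

The finite-time bounds known to us depend on the rate of mixing [8], grow with the horizon [15], or compare cumulative rewards only up to a constant factor [16]. Exact sensitivity functions of hidden Markov models can be computed [10], but their degree grows with the horizon. When transitions may vary with time, work on the coin problem [2, 13] shows that no horizon-free bound exists.

Section 2 defines the models and the changes we consider. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. Complete proofs are in Appendix A.

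## 2 The sharing of parameters across time

A *temporal model* has $w\ge2$ states and a finite set of outputs. It draws $X_0$ from an initial distribution. Whenever $X_{t-1}=x$, it draws the next state and output $(X_t,O_t)=(j,o)$ with probability $\theta_{j,o|x}$, which does not depend on $t$. We call $\theta_{\cdot|x}$ the *row* of $x$. Parameters may be zero or arbitrarily small.

Markov chains and hidden Markov models are special cases. So is a time-invariant dynamic belief network: $X_t$ instantiates the variables of slice $t$ that have children in the next slice, and $O_t$ instantiates the others.

A *finding* restricts $(X_t,O_t)$, or $X_0$, to a set of values. *Evidence* $\mathbf e$ is any conjunction of findings at times $0,\dots,n$, and its *surprise* is
$$s(\mathbf e)=\ln\frac1{Pr(\mathbf e)}.$$
A *query* is a probability $Pr(y\mid\mathbf e)$, where $y$ is a finding at any one time. This covers filtering, smoothing and prediction. Note that $y,\mathbf e$ and $\overline y,\mathbf e$ are themselves evidence.

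We measure change by the distance of Chan and Darwiche [4]. A row undergoes an *$\epsilon$-change* if its zeros are preserved and the numbers $\ln(\theta'_{j,o|x}/\theta_{j,o|x})$, taken over its nonzero entries, lie in an interval of length $\epsilon$. For a row with two entries, this says that the log-odds move by at most $\epsilon$. The changed row is used at every step, and the initial distribution is held fixed. Primes denote quantities after the change.

The infinitesimal version is a *direction* for row $x$. This is a function $g$ with
$$|g(j,o)|\le1,\qquad \sum_{j,o}\theta_{j,o|x}\,g(j,o)=0 .$$
We write $\partial_g$ for the derivative at $\lambda=0$ when the row is replaced by $\theta_{j,o|x}(1+\lambda g(j,o))$. Differentiation with respect to the log-odds of a binary parameter is of this form.

For a continuous-time Markov chain, an $\epsilon$-change of row $x$ multiplies each rate out of $x$ by a factor in $[e^{-\epsilon},e^{\epsilon}]$.

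## 3 The sensitivity of temporal queries to parameter changes

We begin with the derivative.

**Theorem 3.1** *In a temporal model with $w$ states, let $\mathbf e$ be evidence of positive probability, over any horizon. For every direction $g$ of a single row,*
$$|\partial_g\ln Pr(\mathbf e)|\le 8w^2\,(1+s(\mathbf e)).$$

The derivative is a sum with one term for each visit to the changed row. The proof shows that this sum telescopes. The boundary terms are controlled by a geometric fact: $w$ points in the unit disc leave an angular gap of at least $2\pi/w$, and an irrational rotation cannot permute finitely many such gaps.

Integrating the bound gives a result for arbitrary changes.

**Theorem 3.2** *Suppose that $r$ rows of a temporal model with $w$ states undergo $\epsilon$-changes, and let $\kappa=8rw^2\epsilon$. For every query with $Pr(\mathbf e)>0$, over any horizon,*
$$|Pr'(y\mid\mathbf e)-Pr(y\mid\mathbf e)|\le(e^\kappa-1)\,(1+s(\mathbf e)).$$
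*If $0<Pr(y\mid\mathbf e)<1$, the odds $O(y\mid\mathbf e)=Pr(y\mid\mathbf e)/Pr(\overline y\mid\mathbf e)$ satisfy*
$$|\ln O'(y\mid\mathbf e)-\ln O(y\mid\mathbf e)|\le(e^\kappa-1)\,\big(2+s(y,\mathbf e)+s(\overline y,\mathbf e)\big).$$

The number of findings does not appear. A million reports that an alarm stayed silent cost little if silence was likely. A long sequence of noisy observations, on the other hand, has surprise proportional to its length, and then the theorem gives nothing beyond the step-by-step bound. The next example shows that the odds bound must grow linearly with the surprise.

**Example 3.1** *There are two equally likely states, the state never changes, and each state emits a fair coin at every step. The evidence is $n$ heads, so $s(\mathbf e)=n\ln2$. Raise the log-odds of heads in one state by a small $\epsilon$. The posterior log-odds of that state rise by about $n\epsilon/2$.*

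Without evidence, we can save almost a factor of $w$.

**Theorem 3.3** *Suppose that $r$ rows of a time-invariant Markov chain with $w\ge2$ states undergo $\epsilon$-changes. For every initial distribution, every time $t$ and every set of states $A$,*
$$|Pr'(X_t\in A)-Pr(X_t\in A)|\le\begin{cases}8\,r\,w\,\lceil\log_2 10w\rceil\,\epsilon&\text{in discrete time,}\\[2pt] 16\,r\sqrt w\,\lceil\log_2 10w\rceil\,\epsilon&\text{in continuous time.}\end{cases}$$

Thus the map from a stochastic matrix $P$ to the entire sequence $P,P^2,P^3,\dots$ is Lipschitz, with constant $O(w^2\log w)$. Here the input is measured by entrywise relative error, and the output by the largest total variation distance between corresponding rows.

These bounds tell us how precisely a model needs to be stored. Rounding each $\theta_{j,o|x}$ to $b$ significant bits and renormalizing is an $O(2^{-b})$-change. For absolute error $\delta\le1$, it is therefore enough to keep
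$$3\log_2w+\log_2\frac{1+s}{\delta}+O(1)$$
significant bits. This covers all queries whose evidence has surprise at most $s$, at all horizons at once.

## 4 Changes that do matter

In view of O'Cinneide's theorem, one might hope that errors well below $1/w$ are always harmless. This is false, and Theorem 3.3 is optimal for every $r$, apart from constants and its logarithm.

**Theorem 4.1** *There is an absolute constant $C$ such that the following holds for all sufficiently large $w$ and all $1\le r\le w$. There are a time-invariant chain with $w$ states, $\epsilon$-changes to at most $r$ rows, a time $t$ and a set $A$ with*
$$Pr(X_t\in A)\le.01,\qquad Pr'(X_t\in A)\ge.99,$$
*where $\epsilon=C/(rw)$ in discrete time and $\epsilon=C/(r\sqrt w)$ in continuous time.*

Both constructions are clocks. The changed rows jointly alter a delay by a relative amount $r\epsilon$, and the position on a long cycle records the sum of many delays. A deterministic cycle can record about $w^2$ delays before its position becomes random, which gains a factor of $w$. In continuous time the cycle is itself noisy and records only about $w$ delays, which gains $\sqrt w$. The stationary distribution sees neither effect.

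The assumption of time invariance cannot be dropped, even for three states. The following example is the "tribes" construction used in the coin problem [2, 13].

**Example 4.1** *A coin with parameter $\theta$ is tossed in $2^\ell$ rounds of $\ell$ tosses. Two states record whether the current round has been all heads. A third, absorbing state is entered when a round ends with all heads. The transitions depend on time, since the last step of each round is special. The probability of not being absorbed is $(1-\theta^\ell)^{2^\ell}$. At $\theta=1/2$ this tends to $1/e$, while its derivative in the log-odds of $\theta$ is asymptotic to $-\ell/(2e)$, which is unbounded.*

## 5 Conclusion

For finite-state, time-invariant models, the effect of a relative error in the parameters is bounded in terms of the number of states and the surprise of the findings. How long the model runs and how slowly it mixes play no further role.

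For state distributions without evidence, we found the exact exponent of $w$ when all rows change: $2$ in discrete time and $3/2$ in continuous time. For arbitrary findings in discrete time, our bounds place the exponent between $2$ and $3$, and we have not closed this gap. An improvement of the coefficient bound in Lemma A.2 from $w^2$ to $w$ would close it.

## A Proofs

### Preliminaries

We use three classical inequalities.

- **Spijker's lemma** [12]. If $R$ is a ratio of polynomials of degree at most $d$, and $|R|\le M$ on the unit circle, then $\int_0^{2\pi}|R'(e^{i\omega})|\,d\omega\le2\pi dM$.
- **Hardy's inequality** [6]. If $h(z)=\sum_{k\ge0}c_kz^k$ is analytic on the closed unit disc, then $\sum_k|c_k|/(k+1)\le\frac12\int_0^{2\pi}|h(e^{i\omega})|\,d\omega$.
- **Bernstein's inequality.** If a polynomial of degree at most $d$ is bounded by $M$ on $[-a,a]$, its derivative at $0$ is at most $dM/a$ in absolute value.

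Suppose that $R=\sum_tR_tz^t$ is as in Spijker's lemma and has no poles in the closed disc. Applying Hardy's inequality and Cauchy's formula to $R'$ gives
$$\sum_{t\ge1}|R_t|\le\pi dM,\qquad n|R_n|\le dM.\tag{1}$$
A bound of the first kind is due to Boyd and Doyle [1]. Our use of the second follows the proof of the Kreiss matrix theorem by LeVeque and Trefethen [7].

If complex numbers $\zeta_j$ lie in a closed sector with vertex $0$ and angle $\pi-\eta$, where $\eta>0$, then projecting on its bisector gives
$$\sum_j|\zeta_j|\le\frac{|\sum_j\zeta_j|}{\sin(\eta/2)}.\tag{2}$$

When bounding derivatives, we may assume that all parameters are positive. To see this, mix each row with the uniform distribution, with weight $\delta$ on the latter, and scale the vector $\theta g$ by $1-\delta$. This gives a direction for the new model. At a fixed horizon, probabilities and derivatives converge as $\delta\to0$.

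Fix a row $x$ and a direction $g$. Let $P$ be the transition matrix of the states, and define the row vector $\gamma$ by $\gamma_j=\sum_o\theta_{j,o|x}g(j,o)$. Then $|\gamma_j|\le P_{xj}$ and $\sum_j\gamma_j=0$. For $|z|\le1$, put
$$f_j=E\big[z^{\min\{t\ge0:\,X_t=x\}}\mid X_0=j\big],\qquad F_j=zf_j,\qquad F=\sum_jP_{xj}F_j .$$
Thus $f_x=1$, and $f_i=\sum_jP_{ij}F_j$ for $i\ne x$.

For the process started at $x$, let $\tau$ be the first return time and let $G=g(X_1,O_1)$. Then $F=E[z^\tau]$. With $e_x$ the unit column vector of $x$, define
$$\psi(z)=\sum_{t\ge1}\psi_tz^t=z\gamma(I-zP)^{-1}e_x .$$
The $(j,x)$ entry of $(I-zP)^{-1}$ is $f_j/(1-F)$. Hence
$$(1-F)\,\psi=E[Gz^\tau]=-\sum_j\gamma_j(1-F_j).\tag{3}$$

### Two lemmas

The first lemma treats the $f_j$ as points in the plane and rotates their convex hull. Dmitriev and Dynkin [5] introduced this device to locate the eigenvalues of stochastic matrices.

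**Lemma A.1** *If $|z|=1$ and $z$ is not a root of unity, then*
$$\sum_jP_{xj}|1-F_j|\le w\,|1-F|.$$

*Proof.* Write $z=e^{i\alpha}$. For angles $\phi$ modulo $2\pi$, define
$$H(\phi)=\max_j\operatorname{Re}(e^{-i\phi}f_j)$$
and
$$J=\{\phi:\cos\phi>H(\phi-\alpha)\}=\{\phi:\operatorname{Re}(e^{-i\phi}(1-F_j))>0\text{ for all }j\}.$$
No positive power of $z$ is $1$, so every $1-F_j$ has positive real part. Therefore $J$ is an open arc containing $0$. If its length is $\eta$, then the numbers $1-F_j$ lie in a sector of angle $\pi-\eta$. Since $\sin(\pi/(3w))\ge1/w$ for $w\ge2$, it suffices by (2) to show that $\eta\ge2\pi/(3w)$.

Since $f_x=1$ and every other $f_j$ is a convex combination of $F_1,\dots,F_w$, we have
$$\cos\phi\le H(\phi)\le\max\{\cos\phi,\,H(\phi-\alpha)\}.$$
In particular,
$$H(\phi)\le H(\phi-\alpha)\quad\text{for }\phi\notin J.\tag{4}$$

Suppose that $\eta<a<2\pi/(3w)$, and let $V=\{\phi:H(\phi)<\cos a\}$. This open set misses $[-a,a]$, so it is disjoint from $J$.

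The arguments of the nonzero $f_j$ leave a gap of length at least $2\pi/w$. Removing a length $a$ from each end of the gap leaves an open arc of length greater than $\eta$. This arc lies in $V$, because $|f_j|\le1$ and $\cos a>0$. So the longest components of $V$ are longer than $J$. There are finitely many of them, and each is a proper arc.

By (4), rotation by $\alpha$ maps $V$ into $V\cup J$. These are disjoint open sets, so the image of a component lies in just one of them. The image of a longest component cannot fit in $J$, and so it is again a longest component of $V$. Some positive power of the rotation therefore fixes a proper arc. This makes $z$ a root of unity, a contradiction. ∎

**Lemma A.2** *We have $|\psi(z)|\le w$ for $|z|\le1$, and $\Lambda:=\sum_t|\psi_t|\le\pi w^2$.*

*Proof.* The coefficients $\psi_t=\gamma P^{t-1}e_x$ decay geometrically, because $P$ is positive and $\gamma$ sums to zero. So $\psi$ is analytic on the closed disc. By (3) and Lemma A.1, $|\psi|\le w$ on a dense subset of the circle, and hence on the whole disc. By Cramer's rule, $\psi$ is a ratio of polynomials of degree at most $w$. Now apply (1). ∎

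### Theorem 3.1

Let $q=Pr(\mathbf e)$, let $n$ be the horizon, and let the process run forever. Let $T_0<T_1<\cdots$ be the times at which the state is $x$. Let $\mathcal F_k$ be the history through time $T_k$, and put
$$G_k=g(X_{T_k+1},O_{T_k+1}),\qquad M_k=Pr(\mathbf e\mid\mathcal F_k).$$
Then $M_k$ is a martingale with mean $q$. By the strong Markov property, $M_k=I_k\,\beta(T_k)$. Here $I_k$ indicates that all findings through time $T_k$ hold, and $\beta(t)$ is the probability that all findings after time $t$ hold, given $X_t=x$.

Differentiating the probability of each trajectory gives
$$\partial_gPr(\mathbf e)=E\Big[1_{\mathbf e}\sum_{k:\,T_k<n}G_k\Big]=E\sum_{k<n}G_kM_{k+1}.\tag{5}$$
The second equality uses three facts: $T_k\ge k$; terms with $T_k\ge n$ have mean zero; and $G_k$ is determined by $\mathcal F_{k+1}$.

**Step 1: telescoping.** Let $\chi:[0,1]\to[0,c]$ satisfy $\chi(0)=0$, and let $\sigma$ be a stopping time for $(\mathcal F_k)$. We claim that
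$$\Big|E\sum_{\sigma\le k<n}G_k\,\chi(M_{k+1})\Big|\le(\Lambda+1)\,c\,Pr(\sigma<n).\tag{6}$$

Put $b(t)=\chi(\beta(t))$ and $B(t)=\sum_{j\ge1}\psi_j\,b(t+j)$. Any two values of $B$ differ by at most $\Lambda c$. Comparing coefficients in (3) gives
$$B(t)-E[B(t+\tau)]=E[G\,b(t+\tau)].$$
Given $\mathcal F_k$, the pair $(G_k,T_{k+1}-T_k)$ has the law of $(G,\tau)$. Therefore
$$E[G_k\,b(T_{k+1})\mid\mathcal F_k]=E[B(T_k)-B(T_{k+1})\mid\mathcal F_k].\tag{7}$$

Let $\rho$ be the smaller of $n$ and the first $k$ with $I_k=0$. The terms of (6) with $k\ge\rho$ vanish. For $k<\rho$ we have $\chi(M_{k+1})=b(T_{k+1})$, except possibly when $k+1=\rho$. So replacing $\chi(M_{k+1})$ by $b(T_{k+1})$ for $\sigma\le k<\rho$ changes the expectation by at most $c\,Pr(\sigma<n)$.

The event $\{\sigma\le k<\rho\}$ belongs to $\mathcal F_k$. By (7), the new expectation is
$$E\big[(B(T_\sigma)-B(T_\rho))\,1_{\sigma<\rho}\big],$$
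whose absolute value is at most $\Lambda c\,Pr(\sigma<n)$. This proves (6).

**Step 2: relative error.** Let $N=\lceil\log_2(1/q)\rceil$ and $c_i=2^iq$. For $m\in[0,1]$,
$$m=\min(m,q)+\sum_{i=0}^{N-1}\chi_i(m),\qquad \chi_i(m)=\min(m,2c_i)-\min(m,c_i).$$
Substitute this decomposition of $M_{k+1}$ into (5). By (6) with $\sigma=0$, the first summand contributes at most $(\Lambda+1)q$ in absolute value.

For $\chi_i$, let $\sigma$ be the first $k$ with $M_k>c_i$. Doob's maximal inequality gives $Pr(\sigma\le n)\le q/c_i$. By (6), the terms with $k\ge\sigma$ contribute at most $(\Lambda+1)q$. Among the terms with $k<\sigma$, only $k=\sigma-1$ can be nonzero, and it contributes at most $c_iPr(\sigma\le n)\le q$. Altogether,
$$|\partial_gPr(\mathbf e)|\le(\Lambda+2)(N+1)\,q .$$
Finally, $\Lambda+2\le4w^2$ and $N+1\le2(1+s(\mathbf e))$. ∎

### Theorem 3.2

For $0\le u\le1$, take each row proportional to $\theta^{1-u}(\theta')^u$ on its support. The logarithmic derivative of an entry is $\ln(\theta'/\theta)$ minus the mean of this quantity under the current row. It has mean zero and absolute value at most $\epsilon$. So $d/du$ is $\epsilon$ times a sum of $r$ derivatives $\partial_g$.

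Let $s_u$ be the surprise of some evidence along this path. Theorem 3.1 gives $|ds_u/du|\le\kappa(1+s_u)$, and hence
$$e^{-\kappa u}(1+s_0)\le1+s_u\le e^{\kappa u}(1+s_0).\tag{8}$$
In particular, $|s_1-s_0|\le(e^\kappa-1)(1+s_0)$. Since $\ln O(y\mid\mathbf e)=s(\overline y,\mathbf e)-s(y,\mathbf e)$, the bound on the odds follows.

Now let $p$ be the value of the query at $u$. If $p$ is $0$ or $1$, it is constant along the path. Otherwise,
$$\Big|\frac{dp}{du}\Big|\le\kappa\,p(1-p)\Big(2+2s_u(\mathbf e)+\ln\frac1{p(1-p)}\Big)\le\kappa\,(1+s_u(\mathbf e)),$$
using $p(1-p)\le1/4$ and $v\ln(1/v)\le1/e$. Integrating with (8) gives the first bound. ∎

### Theorem 3.3: discrete time

By the interpolation just used, it suffices to bound $\partial_gPr(X_n\in A)$ for one row and $n\ge1$. We show that if $|\psi|\le K$ on the closed disc, where $K\ge2$, then
$$|\partial_gPr(X_n\in A)|\le8K\lceil\log_210w\rceil.\tag{9}$$
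Lemma A.2 then gives the theorem with $K=w$.

Let $\mu$ be the initial distribution. For complex $\lambda$, put
$$P_\lambda=P+\lambda e_x\gamma,\qquad \varphi_n(\lambda)=\mu P_\lambda^n1_A .$$
We must bound $\varphi_n'(0)$. For real $\lambda\in[-1,1]$, the matrix $P_\lambda$ is stochastic, so $|\varphi_n(\lambda)|\le1$.

**Step 1: complex changes.** Let $|\lambda|\le1/(2K)$ and $|z|=u<1$, and write $W=(I-zP)^{-1}$. Since $|1-\lambda\psi(z)|\ge1/2$, the rank-one update formula shows that $I-zP_\lambda$ is invertible and that
$$\mu(I-zP_\lambda)^{-1}1_A=\mu W1_A+\frac{\lambda\,(\mu We_x)\,(z\gamma W1_A)}{1-\lambda\psi(z)}.\tag{10}$$
Every entry of $W1_A$ has modulus at most $1/(1-u)$, and $|\mu We_x|\le1/|1-F(z)|$. Splitting a trajectory from $x$ at its first return gives
$$z\gamma W1_A=E\Big[G\sum_{1\le t<\tau}z^t1_A(X_t)\Big]+E[Gz^\tau]\,(W1_A)_x .$$
The first term has modulus at most
$$E\sum_{0\le t<\tau}u^t=\frac{1-F(u)}{1-u}\le\frac{|1-F(z)|}{1-u}.$$
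By (3), the second has modulus at most $K|1-F(z)|/(1-u)$. So the modulus of (10) is at most
$$\Big(1+\frac{K+1}K\Big)\frac1{1-u}\le\frac{5}{2(1-u)}.$$

The left side of (10) is $\sum_t\varphi_t(\lambda)z^t$, and it is a ratio of polynomials in $z$ of degree at most $w$. Apply the second inequality of (1) after rescaling the disc to radius $u=n/(n+1)$. This gives
$$|\varphi_n(\lambda)|\le\tfrac52\,w\,(1+1/n)^{n+1}\le10w\qquad\text{for }|\lambda|\le\frac1{2K}.$$

**Step 2: back to real changes.** Let $d=\lceil\log_210w\rceil$. By Cauchy's estimates, the Taylor polynomial of $\varphi_n$ of degree $d$ differs from $\varphi_n$ by at most $10w\,2^{-d}\le1$ on $|\lambda|\le1/(4K)$. It is therefore bounded by $2$ on the real interval $[-1/(4K),1/(4K)]$. Bernstein's inequality gives $|\varphi_n'(0)|\le8Kd$, which is (9). ∎

### Theorem 3.3: continuous time

Let $Q$ be the generator. Interpolating the rates geometrically reduces the problem to the derivative along $Q+\lambda e_x\gamma$, where $|\gamma_j|\le Q_{xj}$ for $j\ne x$ and $\sum_j\gamma_j=0$. By continuity, we may assume that all rates are positive.

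Let $f_j=E[e^{-\xi T}\mid X_0=j]$, where $T$ is the hitting time of $x$. Then $f_x=1$, and
$$\xi f_k=\sum_{j\ne k}Q_{kj}(f_j-f_k)\qquad(k\ne x).\tag{11}$$
Define
$$\Psi(\xi)=\gamma(\xi I-Q)^{-1}e_x=\frac{-\sum_{j\ne x}\gamma_j(1-f_j)}{\xi+\sum_{j\ne x}Q_{xj}(1-f_j)}.$$
This rational function vanishes at infinity. It has no poles in the closed right half-plane, because $Q$ is irreducible and $\gamma$ sums to zero. We claim that $|\Psi|\le\sqrt{2w}$ there. By the maximum principle and conjugation, it suffices to consider $\xi=-i\omega$ with $\omega>0$.

Consider the convex hull of $0$ and the $f_j$. It has $1$ as a vertex. Suppose it also has a vertex $v_0$ with negative imaginary part, so that it is a nondegenerate polygon.

At any vertex $v\ne0,1$, the cone of directions into the polygon has angle less than $\pi$. It contains $-v$, and by (11) it contains $-iv$. The edge leaving $v$ clockwise therefore has direction $-iv\,e^{ia}$ for some $0\le a<\pi/2$. So the next vertex $v'$ satisfies
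$$\operatorname{Re}(v'/v)\ge1,\qquad\operatorname{Im}(v'/v)<0.$$
That is, $v'$ lies clockwise from $v$ by an angle $\vartheta\in(0,\pi/2)$, and
$$|v|\le|v'|\cos\vartheta\le|v'|e^{-\vartheta^2/2}.$$

Starting from $v_0$, the moduli increase until we reach the vertex $1$. This takes fewer than $w$ steps, whose angles total more than $\pi$. By the Cauchy–Schwarz inequality,
$$|v_0|\le c:=e^{-\pi^2/(2w)}.$$

Thus every $f_j$ lies in the convex hull of the closed upper half of the unit disc and the disc of radius $c$ about $0$. It follows that $\xi$ and all the $1-f_j$ lie in the sector with arguments in $[-\pi/2,\arcsin c]$. Its angle is $\pi-\eta$, where $\cos\eta=c$, and
$$\sin^2(\eta/2)=\frac{1-c}2\ge\frac1{2w}.$$
The claim now follows from (2).

To finish, take $P=I+hQ$ with the perturbation $h\gamma$, for small $h>0$. Its function $\psi$ is exactly
$$\psi(z)=\Psi\Big(\frac{1-z}{hz}\Big),$$
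and $|z|\le1$ corresponds to $|1+h\xi|\ge1$. The set where $|\Psi|\ge2\sqrt w$, including the poles, is a compact subset of the open left half-plane. For small $h$ it lies inside the disc $|1+h\xi|<1$. So (9) holds with $K=2\sqrt w$.

Put $h=t/n$ and let $n\to\infty$. The matrices $(I+h(Q+\lambda e_x\gamma))^n$ converge to $e^{t(Q+\lambda e_x\gamma)}$ locally uniformly in complex $\lambda$. Their derivatives converge as well, and the bound passes to the limit. ∎

### Theorem 4.1

Let $L=\lfloor w/2\rfloor$. We may assume $r\le L$ by adjusting $C$, and we pad the chains with unreachable states as needed.

**Discrete time.** The states are $a_0,\dots,a_L$ and $b_1,\dots,b_{L-1}$, and we write $b_L$ for $a_0$. The chain starts at $a_0$ and moves as follows.

- For $i<L$, state $a_i$ moves to $a_{i+1}$ with probability $\delta$, and otherwise to $b_{i+1}$.
- For $1\le i<L$, state $b_i$ moves to $b_{i+1}$.
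- State $a_L$ moves to $a_0$. We call this step a *slip*.

The subscript increases by one modulo $L$ at every step except a slip. The rounds from $a_0$ back to $a_0$ are independent. A round has a slip, and length $L+1$, with probability $\delta^L$. Otherwise it has length $L$.

Put $m=L^2/4000$, $N=\lfloor m/\delta^L\rfloor$ and $t=LN$. The subscript at time $t$ is $-S$ modulo $L$, where $S$ is the number of slips so far. As $\delta\to0$, the number $S^*$ of slips in the first $N$ rounds converges in law to a Poisson variable with mean $m$. At least $N-S^*$ of these rounds are complete by time $t$, and the chance of a slip in any fixed number of final rounds tends to zero. So $S$ has the same limit.

Let $m'=m+L/2$, which is at most $2m$ for large $L$. Multiply $\delta$ by $(m'/m)^{1/r}$ in $r$ of the rows. At the same time $t$, the limit of $S$ is now Poisson with mean $m'$. The log-odds change in each of these rows tends to
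$$\frac{\ln(m'/m)}r\le\frac{2000}{rL}.$$

By Chebyshev's inequality, each of the two Poisson variables differs from its mean by $L/4$ or more with probability at most $16m'/L^2\le.008$. Let $A$ consist of the states whose subscript is at circular distance less than $L/4$ from $-m'$ modulo $L$. For small $\delta$, this set has the required probabilities.

**Continuous time.** The chain starts at $c_1$ and moves through $c_1,\dots,c_L$, leaving each at rate $1$. From $c_L$ it enters a *gate* at $a_1$. The gate has states $a_1,\dots,a_r$, and we write $a_{r+1}$ for $c_1$. Let $m=\sqrt L$, and let $N$ be large.

- State $a_1$ moves forward to $a_2$ at rate $N^{r-1}/m$.
- For $2\le i\le r$, state $a_i$ moves forward to $a_{i+1}$ at rate $N^r$, and back to $a_1$ at rate $N^{r+1}$.

Each departure from $a_1$ gets through the gate with probability $(N+1)^{1-r}$. As $N\to\infty$, the expected time spent in $a_2,\dots,a_r$ during one passage tends to zero. The passage time therefore converges in law to an exponential variable with mean $m$. If the $r$ forward rates are multiplied by $e^{-\epsilon}$, the limiting mean becomes $m'=me^{r\epsilon}$. We analyze these limits and then take $N$ large.

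Let $k=\lfloor L/10^5\rfloor$, and choose $\epsilon$ so that $k(m'-m)=L/2$. Then $m'-m=O(1)$, so $\epsilon=O(1/(r\sqrt L))$. Put $t=k(L+m)+3L/4$, and consider the $(k+1)$st trip around the cycle.

- Before the change, the chain enters and leaves $\{c_i:i>L/2\}$ at mean times $t-L/4+O(1)$ and $t+L/4$.
- After the change, it enters and leaves $\{c_i:i\le L/2\}$ at mean times $t-L/4$ and $t+L/4+O(1)$.

For large $L$, each of these four times has variance at most $3L(k+1)\le4\cdot10^{-5}L^2$. By Chebyshev's inequality, each is within $L/5$ of its mean with probability at least $.999$. The set $A=\{c_i:i\le L/2\}$ therefore has the required probabilities. ∎

## References

[1] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9:1–6, 1987.

[2] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science (FOCS)*, 2010.

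[3] H. Chan and A. Darwiche. When do numbers really matter? In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence (UAI)*, 2001. arXiv:1408.1692.

[4] H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, 38:149–174, 2005.

[5] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10:167–184, 1946.

[6] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[7] R. J. LeVeque and L. N. Trefethen. On the resolvent condition in the Kreiss matrix theorem. *BIT*, 24:584–591, 1984.

[8] A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42:1003–1014, 2005.

[9] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

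[10] S. Renooij. Efficient sensitivity analysis in hidden Markov models. *International Journal of Approximate Reasoning*, 53:1397–1414, 2012.

[11] E. Solan and N. Vieille. Perturbed Markov chains. *Journal of Applied Probability*, 40:107–122, 2003.

[12] M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 31:551–555, 1991.

[13] J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *Proceedings of the 28th IEEE Conference on Computational Complexity (CCC)*, 2013.

[14] E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36:917–941, 2015.

[15] J. Xue and Q. Ye. Entrywise relative perturbation bounds for exponentials of essentially non-negative matrices. *Numerische Mathematik*, 110:393–403, 2008.

[16] Z. Zhang, X. Ji, and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. In *Proceedings of the 35th Conference on Learning Theory (COLT)*, 2022.
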